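# Linear convergence of conjugate gradient methods without restarts and of damped BFGS for restricted strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear conjugate gradient methods with a Wolfe line search are known to converge linearly for restricted strongly convex functions if they are restarted periodically. We show that restarts are unnecessary for a class of methods which contains CG_DESCENT of Hager and Zhang and a hybrid method of Dai and Yuan. After $k$ iterations the error in the function value is reduced at least by the factor $(1-c\nu/L)^k$. Here $\nu$ is the constant of restricted strong convexity, $L$ is the Lipschitz constant of the gradient, and $c$ depends only on the parameters of the method. For CG_DESCENT this dependence on $\nu/L$ is optimal, and it improves the known estimate even for strongly convex functions. The iterates converge linearly for twice continuously differentiable functions and, if negative parameters are replaced by zero in CG_DESCENT, for convex quadratic splines. In general, however, they may diverge. We also prove linear convergence of the damped BFGS method, which answers a question of Schöpfer.

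**Key words.** linear convergence, restricted strong convexity, conjugate gradient, restarts, damped BFGS, quadratic splines

**AMS subject classifications.** 65K05, 90C25, 90C53

## 1. Introduction

Suppose that the convex function $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient and attains its minimum $f_{min}$ on a nonempty set $X_f$. We study iterations
$$x_{k+1}=x_k+t_kd_k \tag{1.1}$$
whose step lengths satisfy the Wolfe conditions with constants $0<\alpha<\sigma<1$. With $g_k:=\nabla f(x_k)$, the directions are either Quasi-Newton directions $d_k=-B_k^{-1}g_k$ or conjugate gradient (CG) directions
$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$
Setting $\beta_k=0$ is called a restart.

Schöpfer [20] analysed such methods for functions which are restricted strongly convex with a constant $\nu>0$. For these, $X_f$ may be unbounded. By [20, Theorem 3.13], the CG methods of Dai and Yuan [8], of Dai [5], and of Hager and Zhang [14] converge linearly if they are restarted every $r$ iterations. For the last method, CG_DESCENT, the constants in that proof deteriorate doubly exponentially with $r$.

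The known estimate for CG_DESCENT without restarts requires strong convexity with a modulus $\mu$. It gives a factor $1-c(\mu/L)^5$, see [14] and [20, section 3.2]. For exact line searches and strongly convex functions, Das Gupta, Freund, Sun and Taylor [10] obtained a factor $1-c(\mu/L)^2$ for the Polak–Ribière–Polyak method, with which CG_DESCENT then coincides. Better guarantees are available if the method is changed by inserting accelerated gradient steps [16]. Without convexity even exact steps may fail, see [11] for a recent example.

Our main result, Theorem 3.7, replaces periodic restarts by an inequality for $\beta_k$ which several standard formulas satisfy automatically. For CG_DESCENT with any Wolfe line search it yields
$$f(x_k)-f_{min}\le\Big(1-\frac{\alpha(1-\sigma)^2}{5}\cdot\frac{\nu}{L}\Big)^k\big(f(x_0)-f_{min}\big)\qquad\text{for all }k. \tag{1.3}$$
This holds with arbitrary restarts or with none, and with or without the truncation of $\beta_k$ proposed in [14]. The order $\nu/L$ is that of gradient descent and cannot be improved. The estimates quoted above rest on a uniform bound for the angle between $d_k$ and $-g_k$. We show instead that this angle improves whenever the function value stagnates.

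In fact no uniform bound for the angle exists in our setting. We construct a restricted strongly convex function on $\mathbb R^3$ for which (1.3) holds while $\|x_k\|\to\infty$. On the other hand, we prove convergence of the iterates without restarts for two classes of functions treated in [20], namely twice continuously differentiable functions and convex quadratic splines. For splines we assume $\beta_k\ge0$ and a sufficient descent condition.

For BFGS, linear convergence was proven in [20, Theorem 3.7], and a rate of order $\nu/L$ was recently given by Ding, Jin, Yang and Zhou [12]. Both results concern the undamped update. Damped updates go back to Powell [18], see also [1, 2]. Their linear convergence under restricted strong convexity was left open in [20, section 4], and we prove it in Theorem 3.4.

Section 2 collects the facts about restricted strongly convex functions that we need. The convergence analysis follows in section 3.

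## 2. Restricted strong convexity

We write $\|\cdot\|$ for the Euclidean norm and $P_C$ for the orthogonal projection onto a closed convex set $C$.

**Definition 2.1.** The function $f$ is *restricted strongly convex* with constant $\nu>0$ on a closed convex set $C\supset X_f$ if
$$\langle\nabla f(x),x-P_{X_f}(x)\rangle\ge\nu\operatorname{dist}(x,X_f)^2\qquad\text{for all }x\in C.$$

**Lemma 2.2** ([17, Theorem 2.1.5] and [20, Lemma 2.2]). *For all $x,z\in\mathbb R^n$ we have*
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\tfrac1{2L}\|\nabla f(z)-\nabla f(x)\|^2, \tag{2.1}$$
*and in particular $\|\nabla f(z)\|^2\le2L(f(z)-f_{min})$. If $f$ is restricted strongly convex on $C$, then*
$$\tfrac\nu2\operatorname{dist}(x,X_f)^2\le f(x)-f_{min}\le\tfrac1\nu\|\nabla f(x)\|^2\qquad\text{for all }x\in C. \tag{2.2}$$

Second derivatives restrict the shape of $X_f$. The next lemma is an elementary convex counterpart of the manifold structure of solution sets established in [19].

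**Lemma 2.3.** *Let $f$ be twice continuously differentiable and restricted strongly convex on $\{f\le f_{min}+\epsilon\}$ for some $\epsilon>0$. Then $X_f$ is an affine subspace.*

*Proof.* Otherwise $X_f$ has a relative boundary point $\hat x$. Then there is a unit vector $u$ with $\langle u,z-\hat x\rangle\le0$ for all $z\in X_f$, and the inequality is strict for some $z=\hat x+v\in X_f$. The gradient vanishes on the segment from $\hat x$ to $\hat x+v$. Hence $\nabla^2f(\hat x)v=0$ and $f(\hat x-tv)-f_{min}=o(t^2)$. But $\operatorname{dist}(\hat x-tv,X_f)\ge t|\langle u,v\rangle|$ for $t>0$, which contradicts (2.2). □

For our counterexample we add a growth condition to the smooth convex interpolation theorem of Taylor, Hendrickx and Glineur [21].

**Lemma 2.4.** *Consider a sequence $(x_k,g_k,f_k)$ in $\mathbb R^n\times\mathbb R^n\times\mathbb R$, a nonempty set $Z\subset\mathbb R^n$ and constants $L,C>0$. Assume that for all $j,k$ and all $z\in Z$*
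$$f_j\ge f_k+\langle g_k,x_j-x_k\rangle+\tfrac1{2L}\|g_j-g_k\|^2, \tag{2.3}$$
$$0\ge f_k+\langle g_k,z-x_k\rangle+\tfrac1{2L}\|g_k\|^2, \tag{2.4}$$
$$\|g_k\|^2\le Lf_k,\qquad\operatorname{dist}(x_k,Z)^2\le Cf_k. \tag{2.5}$$
*Then there is a convex function $f$ with $L$-Lipschitz gradient which is restricted strongly convex on $\mathbb R^n$ and satisfies $f_{min}=0$, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.*

*Proof.* Add the triples $(z,0,0)$, $z\in Z$, to the data. Then (2.3) holds for all pairs of triples. For each triple put
$$u_i:=x_i-g_i/L,\qquad m_i:=f_i-\|g_i\|^2/(2L)\ge f_i/2.$$
In these terms (2.3) reads $m_j\ge m_i+\langle g_i,u_j-u_i\rangle$.

Let $h$ be the supremum of all affine functions $\ell$ with $\ell(u_i)\le m_i$ for every $i$. Then $h\ge0$ is closed and convex, $h(u_i)=m_i$, and $g_i\in\partial h(u_i)$. Its Moreau envelope
$$f(x):=\min_u\ h(u)+\tfrac L2\|x-u\|^2$$
is convex with $L$-Lipschitz gradient. For $x=x_i$ the minimum is attained at $u_i$, so $f$ interpolates the data. In particular $f$ vanishes on the closed convex hull $X$ of $Z$.

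By (2.5) there is $C'>0$ with $\operatorname{dist}(u_i,X)^2\le C'm_i$ for all $i$. Since $\operatorname{dist}(\cdot,X)^2$ is convex, it follows that $\operatorname{dist}(\cdot,X)^2\le C'h$. Thus $\operatorname{dist}(x,X)^2\le2C'h(u)+2\|x-u\|^2$ for all $u$, and so $\operatorname{dist}(x,X)^2\le C''f(x)$ for some $C''$. Therefore $X_f=X$, and convexity gives
$$\langle\nabla f(x),x-P_X(x)\rangle\ge f(x)\ge\operatorname{dist}(x,X)^2/C''.\qquad\square$$

## 3. Linearly convergent descent methods

The following assumption is in force for the rest of the paper.

**Assumption 3.1.** *The convex function $f$ has an $L$-Lipschitz gradient and is restricted strongly convex with constant $\nu$ on $\{x\mid f(x)\le f(x_0)\}$.*

We suppose that $g_k\neq0$ for all $k$, since otherwise a minimizer has been found. We write
$$f_k:=f(x_k),\qquad\Delta_k:=f_k-f_{min},\qquad s_k:=x_{k+1}-x_k,\qquad y_k:=g_{k+1}-g_k.$$
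For a descent direction $d_k$, the step length $t_k>0$ is any number satisfying the Wolfe conditions
$$f_{k+1}\le f_k+\alpha\langle g_k,s_k\rangle,\qquad\langle g_{k+1},d_k\rangle\ge\sigma\langle g_k,d_k\rangle. \tag{3.1}$$
We measure the decrease of $f$ and the change of the gradient by
$$\delta_k:=\frac{L(f_k-f_{k+1})}{\|g_k\|^2},\qquad\eta_k:=\frac{\|y_k\|}{\|g_k\|}.$$

**Lemma 3.2.** *Every Wolfe step satisfies*
$$\alpha|\langle g_k,s_k\rangle|\le f_k-f_{k+1}\le|\langle g_k,s_k\rangle|,\qquad\langle y_k,s_k\rangle\ge(1-\sigma)|\langle g_k,s_k\rangle|, \tag{3.2}$$
$$\eta_k^2\le\frac{2(1-\alpha)}{\alpha}\,\delta_k,\qquad\Delta_{k+1}\le\Big(1-\delta_k\frac\nu L\Big)\Delta_k,\qquad\delta_k\le\frac L\nu. \tag{3.3}$$

*Proof.* The inequalities (3.2) follow from (3.1) and convexity. By (2.1) and (3.2),
$$\tfrac1{2L}\|y_k\|^2\le|\langle g_k,s_k\rangle|-(f_k-f_{k+1})\le\big(\tfrac1\alpha-1\big)(f_k-f_{k+1}),$$
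which is the first inequality in (3.3). The second follows from $\Delta_{k+1}=\Delta_k-\delta_k\|g_k\|^2/L$ and (2.2). It implies the third, because $\Delta_{k+1}\ge0$. □

As in the analysis of BFGS in [12, 20], it suffices to control $\delta_k$ on average.

**Lemma 3.3.** *If $\frac1k\sum_{j<k}\delta_j\ge c$, then*
$$\tfrac\nu2\operatorname{dist}(x_k,X_f)^2\le\Delta_k\le\Big(1-c\,\frac\nu L\Big)^k\Delta_0. \tag{3.4}$$

*Proof.* By (3.3) we have $\Delta_k\le\Delta_0\prod_{j<k}(1-\delta_j\nu/L)$ with nonnegative factors. Apply the inequality of arithmetic and geometric means and (2.2). □

### 3.1. Quasi-Newton methods

The damped BFGS method starts from a symmetric positive definite matrix $B_0$. It uses $d_k=-B_k^{-1}g_k$ and
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\langle s_k,B_ks_k\rangle}+\frac{\hat y_k\hat y_k^T}{\langle\hat y_k,s_k\rangle},\qquad\hat y_k:=\phi_ky_k+(1-\phi_k)B_ks_k,$$
where $\phi_k\in(0,1]$. By (3.2) the ratio $\tau_k:=\langle y_k,s_k\rangle/\langle s_k,B_ks_k\rangle$ is positive. Hence $\langle\hat y_k,s_k\rangle>0$, and all $B_k$ are positive definite.

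The usual choice of the damping parameter [2, 3] is
$$\phi_k=\begin{cases}\sigma_2/(1-\tau_k),&\tau_k<1-\sigma_2,\\ \sigma_3/(\tau_k-1),&\tau_k>1+\sigma_3,\\ 1,&\text{otherwise},\end{cases} \tag{3.5}$$
with $0<\sigma_2<1$ and $0<\sigma_3\le\infty$. Powell's rule [18] is the case $\sigma_2=0.8$, $\sigma_3=\infty$. For finite $\sigma_3$ the rule imposes no positive lower bound on $\phi_k$.

We use the function $\Psi(B):=\operatorname{tr}(B/L)-\ln\det(B/L)-n\ge0$ of Byrd and Nocedal [4].

**Theorem 3.4.** *Assume that $\phi_k\max\{1,\tau_k\}\ge\phi_*$ for all $k$ and some $\phi_*\in(0,1]$. Then the damped BFGS method satisfies (3.4) for every $k\ge1$ with*
$$c=\alpha(1-\sigma)\Big(\frac{\phi_*}4-\frac{\Psi(B_0)}k\Big).$$
*In particular this holds for the rule (3.5) with $\phi_*=\min\{\sigma_2,\sigma_3\}$.*

*Proof.* We omit the index $k$ and put $m:=\|Bs\|^2/(L\langle s,Bs\rangle)$. As observed in [20, Lemma 3.8], convexity of $(y,t)\mapsto\|y\|^2/t$ gives
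$$\frac{\|\hat y\|^2}{\langle\hat y,s\rangle}\le\phi\frac{\|y\|^2}{\langle y,s\rangle}+(1-\phi)Lm\le\phi L+(1-\phi)Lm.$$
Here we used $\|y\|^2\le L\langle y,s\rangle$, a consequence of (2.1). The update multiplies the determinant by $\langle\hat y,s\rangle/\langle s,Bs\rangle=1-\phi+\phi\tau$. Hence
$$\Psi(B_{k+1})-\Psi(B_k)\le G:=\phi(1-m)-\ln(1-\phi+\phi\tau).$$

If $\phi\ge\phi_*/4$, then concavity of the logarithm and $\ln t\le t-1$ yield
$$G\le\phi(1-m-\ln\tau)\le\phi\ln\frac1{m\tau}\le\frac1{m\tau}-\frac{\phi_*}4.$$
If $\phi<\phi_*/4$, then $\phi\tau\ge\phi_*$ by assumption. Since $\ln(1+t)\ge2t/3$ on $[0,1]$, we get
$$G\le\frac{\phi_*}4-\ln\Big(1+\frac{3\phi_*}4\Big)\le-\frac{\phi_*}4.$$

Finally, $Bs$ is a multiple of $g$, so (3.2) gives
$$\frac1{m\tau}=\frac{L\langle g,s\rangle^2}{\|g\|^2\langle y,s\rangle}\le\frac{\delta}{\alpha(1-\sigma)}.$$
In both cases, therefore,
$$\Psi(B_{k+1})-\Psi(B_k)\le\frac{\delta_k}{\alpha(1-\sigma)}-\frac{\phi_*}4.$$
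Sum these inequalities, use $\Psi\ge0$, and apply Lemma 3.3. In the three cases of (3.5) we have $\phi\ge\sigma_2$, $\phi\tau\ge\sigma_3$ and $\phi=1$, respectively. □

### 3.2. Conjugate gradient methods

For the directions (1.2) we put
$$a_k:=-\langle g_k,d_k\rangle,\qquad S_k:=\frac{\|g_k\|\,\|d_k\|}{a_k},\qquad\xi_k:=|\beta_k|\,\frac{a_{k-1}}{a_k}.$$
For a descent direction, $S_k\ge1$ is the reciprocal of the cosine of the angle between $d_k$ and $-g_k$. Note that $S_0=1$.

We require that there are a constant $K\ge0$ and numbers $\vartheta_k\in[0,1]$ such that
$$a_k>0\quad\text{and}\quad\xi_k\|g_k\|\le\vartheta_k\|g_{k-1}\|+K\|y_{k-1}\|\qquad\text{for all }k\ge1. \tag{3.6}$$
At a restart we can always take $\vartheta_k=0$. For $\vartheta_k\equiv0$, condition (3.6) is a scale invariant relative of Property (∗) of Gilbert and Nocedal [13].

The parameters of Hestenes and Stiefel, of Dai and Yuan, and of Hager and Zhang [15] are
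$$\beta_k^{HS}=\frac{\langle g_k,y_{k-1}\rangle}{\langle d_{k-1},y_{k-1}\rangle},\qquad\beta_k^{DY}=\frac{\|g_k\|^2}{\langle d_{k-1},y_{k-1}\rangle},\qquad\beta_k^N=\beta_k^{HS}-\lambda\frac{\|y_{k-1}\|^2\langle g_k,d_{k-1}\rangle}{\langle d_{k-1},y_{k-1}\rangle^2},$$
where $\lambda>1/4$. CG_DESCENT uses $\lambda=2$, and $\lambda=1$ gives the formula of Dai and Kou [7].

**Lemma 3.5.** *Let $\zeta_k\in[0,1]$ be arbitrary. With a Wolfe line search, condition (3.6) holds in the following cases.*

*(a) $\beta_k=\zeta_k\beta_k^N$, with $\vartheta_k=0$ and $K=\dfrac{\lambda}{(2\sqrt\lambda-1)(1-\sigma)}$. Moreover $a_k\ge(1-\frac1{4\lambda})\|g_k\|^2$.*

*(b) $\beta_k=\zeta_k\beta_k^{DY}$, with $\vartheta_k=\dfrac{\zeta_k}{\zeta_k+(1-\zeta_k)(1-\sigma)}$ and $K=1$.*

*(c) $\beta_k=\max\{0,\min\{\beta_k^{HS},\beta_k^{DY}\}\}$, the hybrid parameter of [9], with $\vartheta_k=0$ and $K=\dfrac1{1-\sigma}$.*

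*Proof.* Assume inductively that $a_{k-1}>0$, and abbreviate $g=g_k$, $y=y_{k-1}$, $d=d_{k-1}$, $\zeta=\zeta_k$. By (3.1),
$$w:=\frac{\langle y,d\rangle}{a_{k-1}}\ge1-\sigma,\qquad\frac{\langle g,d\rangle}{\langle y,d\rangle}=1-\frac1w.$$

(a) Put
$$b:=\frac{\langle g,y\rangle}{\|g\|\|y\|}\in[-1,1],\qquad z:=\Big(1-\frac1w\Big)\frac{\|y\|}{\|g\|},\qquad v:=b-\lambda z.$$
Then $\beta_k^N\langle y,d\rangle=v\|g\|\|y\|$, and hence $a_k=(1-\zeta zv)\|g\|^2$. We have
$$zv=\frac{(b-v)v}\lambda\le\frac{|v|-v^2}\lambda\le\frac1{4\lambda}.$$
This gives the lower bound for $a_k$, which is due to Hager and Zhang. It also gives
$$1-\zeta zv\ge\zeta(1-zv)\ge\zeta\Big(1+\frac{v^2}\lambda-\frac{|v|}\lambda\Big)\ge\zeta|v|\,\frac{2\sqrt\lambda-1}\lambda.$$
Therefore $\xi_k\|g\|=\dfrac{\zeta|v|\,\|y\|}{w(1-\zeta zv)}\le K\|y\|$.

(b) Here $a_k=(1-\zeta+\zeta/w)\|g\|^2>0$, and so
$$\xi_k=\frac{\zeta}{\zeta+(1-\zeta)w}\le\vartheta_k\le1.$$
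Now use $\|g\|\le\|g_{k-1}\|+\|y\|$.

(c) This parameter has the form in (b) with $\zeta\le\|y\|/\|g\|$. The formula for $\xi_k$ shows that $\xi_k\le\zeta/(1-\sigma)$. □

The factors $\zeta_k$ in (a) cover every restart rule. They also cover every truncation $\max\{\beta_k^N,b_k\}$ with $b_k\le0$, in particular the one in [14].

From now on let $M:=\sqrt{K^2+(1-\sigma)^{-2}}$.

**Lemma 3.6.** *Condition (3.6) implies*
$$S_k\le(\vartheta_k+M\eta_{k-1})\,S_{k-1}. \tag{3.7}$$
*In particular $S_k\le\Gamma S_{k-1}$ with $\Gamma:=1+M\sqrt{2(1-\alpha)L/(\alpha\nu)}$.*

*Proof.* As in [6, 8], we take norms in $d_k+g_k=\beta_kd_{k-1}$ and obtain
$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2a_k-\|g_k\|^2. \tag{3.8}$$
We have $2a_k-\|g_k\|^2\le a_k^2/\|g_k\|^2$. Multiplying (3.8) by $\|g_k\|^2/a_k^2$ therefore gives
$$S_k^2\le\Big(\frac{\xi_k\|g_k\|}{\|g_{k-1}\|}\Big)^2S_{k-1}^2+1\le(\vartheta_k+K\eta_{k-1})^2S_{k-1}^2+1.$$
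The second Wolfe condition implies $(1-\sigma)a_{k-1}\le\|y_{k-1}\|\|d_{k-1}\|$, that is, $1\le\eta_{k-1}S_{k-1}/(1-\sigma)$. Hence
$$\frac{S_k^2}{S_{k-1}^2}\le(\vartheta_k+K\eta_{k-1})^2+\frac{\eta_{k-1}^2}{(1-\sigma)^2}\le(\vartheta_k+M\eta_{k-1})^2.$$
The last assertion follows from (3.3). □

Since $S_k$ cannot fall below one, the factors in (3.7) cannot be small on average. This leads to our main result.

**Theorem 3.7.** *Consider a CG method with a Wolfe line search which satisfies (3.6), and put $\bar\vartheta_k:=\frac1k\sum_{j=1}^k\vartheta_j$. Then for all $k\ge1$*
$$\tfrac\nu2\operatorname{dist}(x_k,X_f)^2\le f_k-f_{min}\le\Big(1-\frac{\alpha\,(1-\bar\vartheta_k)^2}{2(1-\alpha)M^2}\cdot\frac\nu L\Big)^k(f_0-f_{min}).$$
*Thus the convergence is linear whenever $\limsup_k\bar\vartheta_k<1$. No restarts are needed in cases (a) and (c) of Lemma 3.5, where $\bar\vartheta_k=0$, nor in case (b) if $\sup_k\zeta_k<1$. In particular CG_DESCENT satisfies (1.3).*

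*Proof.* By $S_0=1$, (3.7) and the inequality of arithmetic and geometric means,
$$1\le S_k^{1/k}\le\Big(\prod_{j=1}^k(\vartheta_j+M\eta_{j-1})\Big)^{1/k}\le\bar\vartheta_k+\frac Mk\sum_{j<k}\eta_j.$$
With (3.3) and the Cauchy–Schwarz inequality we conclude that
$$\frac1k\sum_{j<k}\delta_j\ge\frac{\alpha}{2(1-\alpha)}\Big(\frac1k\sum_{j<k}\eta_j\Big)^2\ge\frac{\alpha(1-\bar\vartheta_k)^2}{2(1-\alpha)M^2}.$$
Now apply Lemma 3.3. For $\lambda=2$ we have $(1-\sigma)^2M^2=1+4/(2\sqrt2-1)^2<5/2$, which gives (1.3). □

The order $\nu/L$ in (1.3) is attained already for quadratic functions of two variables. Related numerical lower bounds for exact line searches are given in [10].

**Example 3.8.** Let $\lambda=2$, $\alpha\le1/3$ and $f(u,v)=\frac12(u^2+\kappa v^2)$ with $\kappa>4$, so that $\nu=1$ and $L=\kappa$. By the intermediate value theorem there is $X\in(1,2)$ with
$$X^2-\kappa^{-2}=2(X+\kappa^{-2})(X-1).$$
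Choose $x_0$ such that $g_0=(1,\sqrt X)$, and put $t_k:=2/(\kappa+1)$ and $q:=(\kappa-1)/(\kappa+1)$. Then $g_1=q(1,-\sqrt X)$ and
$$\langle g_1,y_0\rangle=q(1+q)(X-\kappa^{-1}),\qquad\langle d_0,y_0\rangle=(1+q)(X+\kappa^{-1}),$$
$$\|y_0\|^2=(1+q)^2(X+\kappa^{-2}),\qquad\langle g_1,d_0\rangle=q(X-1)>0.$$
Hence $\beta_1^N=0$. The Wolfe conditions hold because
$$f_0-f_1=\tfrac{t_0}2\big(1+X-q(X-1)\big)\ge t_0\ge\tfrac13|\langle g_0,s_0\rangle|.$$
All further steps repeat the first one up to scaling and reflection. Thus $\Delta_k=q^{2k}\Delta_0\ge(1-4\nu/L)^k\Delta_0$, whatever restart rule is used.

### 3.3. Convergence of the iterates

Theorem 3.7 bounds the distance to $X_f$, but not the motion along $X_f$. By (3.2) and (2.2), the steps satisfy
$$\frac{f_k-f_{k+1}}{\|g_k\|}\,S_k\le\|s_k\|=\frac{|\langle g_k,s_k\rangle|}{\|g_k\|}\,S_k\le\frac{\sqrt{\Delta_k}}{\alpha\sqrt\nu}\,S_k. \tag{3.9}$$
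So the iterates converge if $S_k$ grows slowly enough. Recall that a convex quadratic spline is a differentiable convex function which is quadratic on each of finitely many polyhedra covering $\mathbb R^n$.

**Theorem 3.9.** *In the setting of Theorem 3.7 let $\limsup_k\bar\vartheta_k<1$, and choose $q\in(0,1)$ with $\Delta_k=\mathcal O(q^k)$. Assume one of the following.*

*(a) $X_f$ is an affine subspace. This is the case if $f$ is twice continuously differentiable.*

*(b) $f$ is a convex quadratic spline, and $\beta_k\ge0$ and $a_k\ge\frac12\|g_k\|^2$ for all $k\ge1$.*

*(c) A restart occurs at least once in every $r$ iterations.*

*Then there is $\hat x\in X_f$ such that $\|x_k-\hat x\|=\mathcal O(\tilde q^{\,k/2})$ for every $\tilde q\in(q,1)$. In case (c) we also have $\sup_k\Delta_{k+1}/\Delta_k<1$.*

*Proof.* (a) Let $X_f=\hat x+U$ with $\hat x:=P_{X_f}(x_0)$ and a linear subspace $U$. For every $x$ and all $u\in U$ we have $f_{min}\ge f(x)+\langle\nabla f(x),\hat x+u-x\rangle$, and hence $\nabla f(x)\perp U$. By (1.2) all iterates lie in $x_0+U^\perp$, so $\|x_k-\hat x\|=\operatorname{dist}(x_k,X_f)$. The assertions follow from (2.2) and Lemma 2.3.

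(c) At a restart $S_k=1$, so $S_k\le\Gamma^r$ for all $k$. Convergence follows from (3.9). Moreover $\eta_k\ge(1-\sigma)/S_k$, as shown in the proof of Lemma 3.6. Thus (3.3) gives the last assertion.

(b) By (3.9) it suffices to show that $T_k:=\rho^{-k}S_k$ is bounded for each $\rho>1$. Suppose that this fails for some $\rho$.

*Step 1: two properties of the directions.* Put $e_k:=d_k/\|d_k\|$. We have $\big\|d_k-\beta_k\|d_{k-1}\|e_{k-1}\big\|=\|g_k\|$. As $\beta_k\ge0$, this implies $\big|\|d_k\|-\beta_k\|d_{k-1}\|\big|\le\|g_k\|$, and hence $\|d_k\|\,\|e_k-e_{k-1}\|\le2\|g_k\|$. Since $S_k\le2\|d_k\|/\|g_k\|$, we get
$$\|e_k-e_{k-1}\|\le4/S_k. \tag{3.10}$$

Next let $V$ be a subspace containing $g_k$. Then $P_{V^\perp}d_k=\beta_kP_{V^\perp}d_{k-1}$, and $\|d_k\|\ge\beta_k\|d_{k-1}\|$ by (3.8). Thus $\|P_{V^\perp}e_k\|\le\|P_{V^\perp}e_{k-1}\|$. Together with $|\langle e_k,g_k\rangle|=\|g_k\|/S_k$ this shows that
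$$g_k\in V\quad\Longrightarrow\quad\|P_Ve_k\|\ge\max\{\|P_Ve_{k-1}\|,\,1/S_k\}. \tag{3.11}$$

There are regions $C_1,\dots,C_p$ covering $\mathbb R^n$, symmetric matrices $A_j$ and vectors $b_j$ such that $\nabla f(x)=A_jx+b_j$ on $C_j$. For each $k$ fix $j(k)$ with $x_k\in C_{j(k)}$. Since $g_k\to0$, a region for which $b_j$ is not in the range $\mathcal R(A_j)$ contains only finitely many iterates. So there is $k_0$ with $g_k\in\mathcal R(A_{j(k)})$ for all $k\ge k_0$.

*Step 2: selection of indices.* We select indices as in the rising sun lemma. Given $\bar k>k_0$, call $k\in[k_0,\bar k)$ *good* if $T_l\ge T_k$ for all $l\in[k,\bar k]$.

Let $i\ge0$ be an integer with $\Gamma^iT_{k_0}<T_{\bar k}$. The last index $k\in[k_0,\bar k]$ with $T_k\le\Gamma^iT_{k_0}$ is good. It satisfies $T_k\ge T_{k+1}/\Gamma>\Gamma^{i-1}T_{k_0}$, so different $i$ give different indices. Since $T_k$ is unbounded, the number $m$ of good indices $k_1<\dots<k_m$ can be made arbitrarily large by the choice of $\bar k$. Below, $c$ and $C$ denote generic positive constants independent of $\bar k$.

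Put $e:=e_{\bar k}$. For good $k$ and $k\le l\le\bar k$, the definition and (3.10) give
$$S_l\ge\rho^{l-k}S_k,\qquad\|e_l-e\|\le\frac{4}{(\rho-1)S_k}. \tag{3.12}$$
Moreover $\rho\le S_{k+1}/S_k\le1+M\eta_k$ by (3.7). Thus (3.3) yields
$$\Delta_{k+1}\le(1-c)\Delta_k\qquad\text{for good }k. \tag{3.13}$$

*Step 3: regions which are visited repeatedly.* Define blocks $I_i:=\{k_i+1,\dots,k_{i+1}\}$ for $1\le i<m$. We say that $j$ occurs in $I_i$ if $j=j(l)$ for some $l\in I_i$. We claim that
$$j\text{ occurs in }I_i\text{ and in a later block}\quad\Longrightarrow\quad\|A_je\|\le C/S_{k_i}. \tag{3.14}$$

Let $j=j(l)=j(l')$ with $k_i<l\le k_{i+1}<l'\le k_m$, and put $\Lambda:=\sum_{h=l}^{l'-1}\|s_h\|$. For $h\ge l$ we have $\|g_h\|\le\sqrt{2L\Delta_l}$. Furthermore (3.13), applied to $k_{i+1}$, gives $\Delta_{l'}\le(1-c)\Delta_l$. By (3.9) and (3.12),
$$\Lambda\ge\frac{\Delta_l-\Delta_{l'}}{\sqrt{2L\Delta_l}}\,S_{k_i}\ge c\sqrt{\Delta_l}\,S_{k_i}.$$
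It follows that
$$\|A_j(x_{l'}-x_l)\|=\|g_{l'}-g_l\|\le2\sqrt{2L\Delta_l}\le C\Lambda/S_{k_i}.$$
On the other hand $x_{l'}-x_l=\sum_{h=l}^{l'-1}\|s_h\|e_h$, so (3.12) gives $\|x_{l'}-x_l-\Lambda e\|\le C\Lambda/S_{k_i}$. These two estimates prove (3.14).

*Step 4: contradiction.* For each $j$, mark the last two blocks in which it occurs, or all of them if there are fewer than two. At most $2p$ blocks are marked. Hence there are consecutive unmarked blocks $I_{i_1},\dots,I_{i_2}$ with
$$i_2-i_1+1\ge\frac{m-1-2p}{2p+1}.$$
Let $J$ be the set of all $j$ occurring in these blocks, and put $V:=\sum_{j\in J}\mathcal R(A_j)$, $k':=k_{i_1+1}$ and $k'':=k_{i_2+1}$.

Every $j\in J$ occurs in two blocks beyond $I_{i_2}$. So (3.14) and (3.12) give $\|A_je\|\le C/S_{k''}$ for $j\in J$. The seminorms $\|P_V\cdot\|$ and $\max_{j\in J}\|A_j\cdot\|$ have the same kernel, and there are only finitely many possible sets $J$. Hence $\|P_Ve\|\le C/S_{k''}$.

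All $g_k$ with $k'\le k\le k''$ lie in $V$. By (3.11) and (3.12),
$$\frac1{S_{k'}}\le\|P_Ve_{k'}\|\le\|P_Ve_{k''}\|\le\|P_Ve\|+\|e_{k''}-e\|\le\frac C{S_{k''}}\le\frac{C\rho^{-(i_2-i_1)}}{S_{k'}}.$$
This is impossible for large $m$. □

By Lemma 3.5(a), case (b) applies to $\beta_k=\max\{\beta_k^N,0\}$ for all $\lambda\ge1/2$. Case (c) recovers all of [20, Theorem 3.13], since the three parameters treated there are covered by Lemma 3.5(a) and (b).

The assumption on $f$ in case (b) cannot be dropped. To show this, we prescribe a polygon with geometrically decreasing turns and then construct a function along it. Polygons of this kind also appear in the nonconvex counterexample of [11].

**Counterexample 3.10.** *There are a convex function $f:\mathbb R^3\to\mathbb R$ with Lipschitz gradient, restricted strongly convex on all of $\mathbb R^3$, and a starting point with the following property. For every $\lambda>1/4$, the CG method with $\beta_k^N$ and without restarts admits steps which are exact and satisfy (3.1) for all $\alpha\le1/3$, such that*
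$$\beta_k^N>0,\qquad a_k=\|g_k\|^2,\qquad\|x_k\|\to\infty.$$

*Proof.* Let $q:=2/3$. We number the iterates from a large index $k_0$ onwards and define
$$x_k:=\Big(k,\ 9q^k,\ \tfrac{9\sqrt{11}}{25}(-q)^k\Big),\qquad f_k:=18q^{2k}.$$
Then $s_k=\big(1,-3q^k,-\tfrac{3\sqrt{11}}5(-q)^k\big)$. All $\mathcal O$-constants below are absolute, and $\simeq$ means equality of each component up to a factor $1+\mathcal O(q^{2k})$.

*Gradients and directions.* Put $v_{k_0}:=-s_{k_0}$. For $k>k_0$ put
$$\mu_k:=\frac{\langle s_k,s_{k-1}\rangle}{\|s_{k-1}\|^2},\qquad v_k:=\mu_ks_{k-1}-s_k.$$
Then $v_k\perp s_{k-1}$. From $s_{k-1}-s_k=-\big(0,q^{k-1},\sqrt{11}(-q)^{k-1}\big)$ we obtain
$$1-\mu_k\simeq\tfrac{48}5q^{2k-2},\qquad v_k\simeq-\big(\tfrac{48}5q^{2k-2},\ q^{k-1},\ \sqrt{11}(-q)^{k-1}\big).$$
Define numbers $\gamma_k$, $k\ge k_0$, by $\gamma_{k_0+1}:=1$ and
$$\frac{\gamma_k}{\gamma_{k-1}}=\frac{\mu_k\|v_{k-1}\|^2+\langle v_k,v_{k-1}\rangle}{\|v_k\|^2}\qquad\text{for }k>k_0. \tag{3.15}$$
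For $k=k_0+1$ this gives $\gamma_{k_0}=12q^{2k_0}(1+\mathcal O(q^{2k_0}))$. For larger $k$ the right-hand side is $\simeq(12-10q)/(12q^2)=1$. Hence $\gamma_k=1+\mathcal O(q^{2k_0})$ uniformly for $k>k_0$.

Set $g_k:=\gamma_kv_k$, $d_k:=\gamma_ks_k$ and $t_k:=1/\gamma_k$. Then $d_{k_0}=-g_{k_0}$, and for $k>k_0$
$$\langle g_k,d_{k-1}\rangle=0,\qquad d_k=-g_k+\mu_k\frac{\gamma_k}{\gamma_{k-1}}\,d_{k-1}.$$
Thus $a_k=\|g_k\|^2$ for all $k$, and by (3.15)
$$\beta_k^N=\frac{\langle g_k,g_k-g_{k-1}\rangle}{\|g_{k-1}\|^2}=\mu_k\frac{\gamma_k}{\gamma_{k-1}}>0.$$
Up to an error $\mathcal O(q^{2k_0})$, the ratio $(f_k-f_{k+1})/|\langle g_k,s_k\rangle|$ equals $10/12$ for $k=k_0$ and $10/27$ for $k>k_0$. So (3.1) holds for large $k_0$. It remains to verify the assumptions of Lemma 2.4.

*Condition (2.3).* For $k>k_0$ and $j=k+m\ge k_0$ we have
$$\langle g_k,x_j-x_k\rangle=q^{2k}\Big(-21.6\,m-13.5\,(q^m-1)+5.94\,\big((-q)^m-1\big)\Big), \tag{3.16}$$
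up to a factor $1+\mathcal O(q^{2k_0})$ in each of the three terms. With $\omega(m):=\max\{|m|,q^{2m}\}$ it follows that
$$f_j-f_k-\langle g_k,x_j-x_k\rangle=q^{2k}\big(\Phi(m)+\mathcal O(q^{2k_0})\,\omega(m)\big),$$
where
$$\Phi(m):=18q^{2m}+13.5\,q^m-5.94\,(-q)^m+21.6\,m-25.56.$$
We have $\Phi(1)=17$, $\Phi(-1)=22.5$, and $\Phi(m)\ge21.6\,m-25.56\ge m$ for $m\ge2$. For $m\le-2$ we have $q^m\ge\max\{|m|,9/4\}$, and so
$$\Phi(m)\ge18q^{2m}-14.04\,q^m-25.56\ge6q^{2m}.$$
Hence $\Phi(m)\ge\omega(m)$ for all $m\ne0$.

For $k=k_0$ and $m\ge1$ we have instead
$$\langle g_{k_0},x_{k_0+m}-x_{k_0}\rangle=-12\,m\,q^{2k_0}\big(1+\mathcal O(q^{2k_0})\big), \tag{3.17}$$
and $18q^{2m}-18+12m\ge2m$. For large $k_0$ we conclude that
$$f_j-f_k-\langle g_k,x_j-x_k\rangle\ge\tfrac12\max\{q^{2j},q^{2k}\}\qquad\text{for all }j\ne k.$$
Since $\|g_k\|=\mathcal O(q^k)$, condition (2.3) holds for all sufficiently large $L$.

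*Conditions (2.4) and (2.5).* Let $Z$ consist of the points $z_j:=x_j+(0,Rq^j,0)$ with $j\ge k_0+2$. We choose the absolute constant $R>0$ such that
$$f_k+\langle g_k,z_j-x_k\rangle\le-q^{2k}. \tag{3.18}$$
Let first $k>k_0$. Then $\langle g_k,z_j-x_j\rangle\le-Rq^{j+k}$.

- If $m=j-k\ge2$, then (3.16) already gives $f_k+\langle g_k,x_j-x_k\rangle\le-q^{2k}$.
- If $m\le1$, then (3.16) gives $f_k+\langle g_k,x_j-x_k\rangle=\mathcal O(q^{j+k})$. Since $q^{j+k}\ge q^{2k+1}$, a sufficiently large $R$ yields (3.18).

For $k=k_0$ we have $m\ge2$ and $\langle g_{k_0},z_j-x_j\rangle=\mathcal O(q^{4k_0})$. So (3.18) follows from (3.17) if $k_0$ is large.

Consequently (2.4) and the first inequality in (2.5) hold for large $L$. Finally, $\operatorname{dist}(x_k,Z)\le Rq^k$ for $k\ge k_0+2$, and $f_k>0$ for the two remaining indices. This gives the second inequality in (2.5). □

### 3.4. Linearly constrained optimization problems

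Let $h:\mathbb R^m\to\mathbb R$ be strongly convex with modulus $\mu$, let $A\in\mathbb R^{n\times m}$ and $b\in\mathcal R(A)$, and let $\hat w$ minimize $h(w)$ subject to $Aw=b$. The dual objective function is
$$f(x)=h^*(A^Tx)-\langle b,x\rangle.$$
By [20, Theorem 2.12], it satisfies Assumption 3.1 if $\partial h$ is calm at $\hat w$ and the pair $\{\partial h(\hat w),\mathcal R(A^T)\}$ is linearly regular. This includes every piecewise quadratic $h$, as in the regularized Basis Pursuit problem, and then $f$ is a convex quadratic spline. A possible divergence of the dual iterates does not affect the primal ones.

**Corollary 3.11.** *Let the dual objective function satisfy Assumption 3.1. Apply to it the damped BFGS method of Theorem 3.4, or a CG method from Lemma 3.5(a) or (c), with or without restarts. Then $w_k:=\nabla h^*(A^Tx_k)$ satisfies*
$$\|w_k-\hat w\|\le\frac{\|A\|}{\mu}\sqrt{\frac{2\Delta_k}\nu},$$
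*and hence converges linearly to $\hat w$.*

*Proof.* We argue as in [20, Corollary 3.18]. The mapping $\nabla h^*$ is $(1/\mu)$-Lipschitz, and $\hat w=\nabla h^*(A^Tx)$ for all $x\in X_f$. Take $x=P_{X_f}(x_k)$ and use (2.2) together with Theorem 3.4 or 3.7. □

## 4. Conclusions

Under restricted strong convexity, CG_DESCENT and related methods reduce the function values and the distance to the solution set at a linear rate of order $\nu/L$, for every Wolfe line search and without restarts. The same order holds for damped BFGS. Convergence of the CG iterates can fail without restarts. It holds for twice continuously differentiable functions and, under the assumptions of Theorem 3.9(b), for convex quadratic splines.

Our estimates without restarts bound the error after $k$ steps and do not assert a fixed decrease in every single step. They do not cover the unscaled Dai–Yuan method without restarts, for which $\vartheta_k=1$. We do not know whether the assumption $\beta_k\ge0$ can be removed for quadratic splines.
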